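# On the Approximation of Thorin-Class Priors by Superposed Gamma Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Completely random measures (CRMs) are usually made tractable by keeping finitely many atoms. For a power-law prior, their number must grow polynomially with the sample size. A finite superposition of gamma processes can be sampled on any finite partition without truncation, and it normalizes to a convex combination of Dirichlet processes. We ask how many such components it takes to imitate a given prior. First, every homogeneous CRM of the Thorin class is arbitrarily close in total variation to a countable superposition with $O(\log^2 t)$ rates below $t$. Second, when the Thorin measure has density $t^{\sigma-1+o(1)}$ at infinity, $0<\sigma<1$, there is a sharp threshold at $\sigma\log^2 n/(4\pi^2)$ Dirichlet components. As their number crosses it, the best total variation error for $n$ observations from the normalized prior falls from one to zero, with arbitrary hyperpriors allowed. The result covers the normalized generalized gamma and Pitman–Yor processes. Third, for these two families $O(\log^2(n/\epsilon))$ components reproduce the probability of every partition of $n$ observations within a factor $e^{\pm\epsilon}$. This controls the posterior of the $n$ latent draws for every data set.

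**Keywords** Bayesian Nonparametrics · Completely random measures · Moment-matching · Pitman–Yor process · Rational approximation · Superposed gamma process · Thorin class

## 1 Introduction

Many priors of Bayesian Nonparametrics are built from completely random measures (CRMs); see [17] for a recent review. A CRM typically has infinitely many atoms, so implementations resort to a finite approximation. Common choices are a truncation of the series of Ferguson and Klass [10] or of another series [1, 2, 9], and a measure with i.i.d. weights [15, 19]. These schemes share a limitation. Under a power-law prior of index $\sigma\in(0,1)$, a sample of size $n$ has order $n^\sigma$ distinct values [20], so at least that many atoms are needed.

Arbel and Prünster [3] study the Ferguson and Klass truncation and a moment-matching criterion for the *superposed gamma process* of [16, 23]. For an integer value of its parameter, this is a sum of independent gamma processes with rates $1,\dots,r$. Such a sum can also be handled without truncation, whatever its rates. The mass of a set is a sum of $r$ gamma variables, and a sample from the normalized process comes from $r$ Pólya urns. We therefore use the superposed gamma process as the approximating object, and let moment-matching choose its rates and masses. The question is how many components are needed.

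Theorem 1 treats every homogeneous CRM of the Thorin class. It gives a very sparse countable superposition which can be coupled to equal the CRM with probability at least $1-\epsilon$. Theorem 2, the main result, concerns Thorin measures with a power-law density, and includes the Pitman–Yor and normalized generalized gamma processes. For $n$ observations,

$$\frac{\sigma}{4\pi^2}\,\log^2 n$$

Dirichlet processes are asymptotically necessary and sufficient. The lower bound allows any hyperprior on their weights and concentration parameters. Theorem 3 shows, for these two families, that order $\log^2 n$ components also approximate every partition probability in relative terms. No prior with fewer than $n$ atoms can do so.

The closest earlier work is that of Hackmann and Kuznetsov [12] and Furman, Hackmann and Kuznetsov [11]. They use Gaussian quadrature to approximate Lévy processes with completely monotone jumps and generalized gamma convolutions, through their Laplace exponents. Approximation by exponential sums has a long history [7]. Estimates like our Lemma 1 appear in [14], and quadrature on consecutive geometric blocks is used in [5]. The squared logarithm reflects the root-exponential rates of rational approximation found by Newman [18] and Stahl [26], and our lower bound ends with Newman's logarithmic integral. For Gaussian mixtures, the number of components needed to imitate $n$ observations is discussed in [22]. To our knowledge, the three theorems below are new.

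Section 2 introduces the processes and the moment-matching algorithm. The three theorems are proved in Sects. 3.1, 3.2 and 3.3.

## 2 Superposing Gamma Processes

### 2.1 Completely Random Measures of the Thorin Class

Let $P_0$ be a nonatomic distribution on a Polish space $\mathbb X$, and let $\tilde\mu=\sum_i J_i\delta_{Z_i}$ be a CRM with Lévy intensity $\rho(v)\,dv\,P_0(dx)$. It belongs to the *Thorin class* [8] if

$$\rho(v)=\frac{\hat U(v)}{v},\qquad \hat U(v)=\int e^{-tv}\,U(dt),\qquad \int\log(1+1/t)\,U(dt)<\infty, \tag{1}$$

for a nonzero measure $U$ on $(0,\infty)$, called the Thorin measure. Then $0<\tilde\mu(\mathbb X)<\infty$ almost surely. We write $U(t)=U((0,t])$, and note that $U(t)=O(t)$ as $t\to\infty$. The generalized gamma process, with $a>0$, $b\ge0$ and $0<\sigma<1$, has

$$\rho(v)=\frac{a\,v^{-1-\sigma}e^{-bv}}{\Gamma(1-\sigma)},\qquad U(dt)=\frac{a\sin\pi\sigma}{\pi}(t-b)^{\sigma-1}\mathbf 1_{t>b}\,dt .$$

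We call $\tilde\mu$ a *superposed gamma process* if $U=\sum_j a_j\delta_{t_j}$. Its *order* is the number of terms, possibly infinite, and $R(t)$ denotes the number of rates $t_j\le t$. The process of [3] with integer parameter has $t_j=j$ and equal masses. In general

$$\tilde\mu=\sum_j t_j^{-1}G_j\tilde P_j, \tag{2}$$

where $G_j\sim\mathrm{Gamma}(a_j,1)$, $\tilde P_j$ is a Dirichlet process with parameter $a_jP_0$, and all are independent.

A *superposed Dirichlet process of order $r$* is a random probability measure $\sum_{j=1}^r W_j\tilde P_j$, where $(W_j,a_j)_{j\le r}$ has an arbitrary joint law. Given these variables, the $\tilde P_j$ are independent Dirichlet processes with parameters $a_jP_0$. We allow $W_j=0$, and also $a_j=0$, which means that $\tilde P_j$ is a single atom drawn from $P_0$. The class contains the normalization of (2) when it has at most $r$ terms. It also contains every prior with $r$ atoms whose locations are i.i.d. from $P_0$ and independent of the weights.

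We use the usual embedding of a sample in continuous time. Given $\tilde\mu$, atom $i$ emits arrivals as a Poisson process of rate $J_i$. The locations of the successive arrivals form a sample from $\tilde\mu/\tilde\mu(\mathbb X)$. Let $D_s$ record the arrival times in $[0,s]$, grouped by atom, without the atoms' sizes or locations. By the marking theorem, the numbers $N_k$ of groups of size $k\ge1$ are independent Poisson variables with means

$$\int e^{-sv}\frac{(sv)^k}{k!}\rho(v)\,dv=\frac1k\int\Big(\frac{s}{s+t}\Big)^kU(dt). \tag{3}$$

Given these numbers, the arrival times are independent and uniform.

Write $d_{TV}$ for the supremum over events of the difference of two probabilities. Poisson processes with intensity functions $f$ and $f'$ satisfy

$$d_{TV}\le\min\big\{\|f-f'\|_1,\ \|\sqrt f-\sqrt{f'}\|_2\big\}. \tag{4}$$

The first bound follows by coupling. The second holds because the Hellinger affinity equals $\exp(-\frac12\|\sqrt f-\sqrt{f'}\|_2^2)$; see [24, Sect. 3.2]. Both pass to $\sigma$-finite intensities by exhaustion.

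### 2.2 Moment-Matching Algorithm

We need Zolotarev's classical bound (see [6, Sect. 3]). For $0<a<b$ and $N\ge0$ there are explicit points $y_1,\dots,y_N\in[a,b]$ such that

$$\max_{a\le y\le b}\ \prod_{i=1}^N\Big|\frac{y-y_i}{y+y_i}\Big|\le 2\exp\Big(-\frac{\pi^2N}{2\log(4b/a)}\Big). \tag{5}$$

Algorithm 1 compresses a finite measure $U$ on $[T,e^\Lambda T]$ into at most $r$ atoms.

---
**Algorithm 1** Moment-matching on a block of rates

1: if $U$ has at most $r$ support points, return $U'=U$

2: take the points $y_1,\dots,y_{2r-2}$ of (5) for $[1/4,e^\Lambda]$, and set $\omega(t)=\prod_i(t/T-3/4+y_i)$

3: compute the $r$-point Gaussian quadrature $(t_j,w_j)$ of the measure $U(dt)/\omega(t)$

4: return $U'=\sum_j w_j\,\omega(t_j)\,\delta_{t_j}$

---

The weights are positive and the nodes lie in the block. The measures $U$ and $U'$ give the same integral to $p/\omega$ for each polynomial $p$ of degree at most $2r-1$. In particular, they have the same mass. They also share the value of $\int(t+s)^{-1}U(dt)$ at each $s=T(y_i-3/4)$. This value is the mean of the total mass under the exponential tilt $e^{-s\tilde\mu(\mathbb X)}$, so the algorithm matches first moments along a ladder of tilts.

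**Lemma 1** *Let $U$ have mass $A$ on $[T,e^\Lambda T]$, let $\delta>0$, and set*

$$r=1+\Big\lceil\frac{\Lambda+3}{\pi^2}\Big(\log_+\frac8\delta+\frac{3\Lambda}2\Big)\Big\rceil. \tag{6}$$

*The output of Algorithm 1 satisfies $|\hat U(v)-\hat U'(v)|\le\delta A\min\{Tv,\,e^{-3Tv/4}\}$ for all $v>0$.*

*Proof* By scaling, take $T=1$. Put $y=t-3/4\in[1/4,e^\Lambda]$ and $B(y)=\prod_i(y-y_i)/(y+y_i)$. By (5), $|B(y)|\le2e^{-\pi^2(r-1)/(\Lambda+3)}$ on this interval. Cauchy's formula in the right half-plane gives

$$e^{-vy}=\frac{y+1}{2\pi}\int_{\mathbb R}\frac{e^{-iv\xi}}{(1+i\xi)(y-i\xi)}\,d\xi .$$

Define $S(y)$ by inserting the factor $1-B(y)/B(i\xi)$ in this integral. That factor vanishes at $y=i\xi$, so $S$ has the form $p/\omega$ with $\deg p\le2r-2$. Hence $U$ and $U'$ give the same integral to $tS$. Since $|B(i\xi)|=1$, the Cauchy–Schwarz inequality yields

$$|e^{-vy}-S(y)|\le|B(y)|\,\frac{y+1}{2\sqrt y}\le\tfrac32e^{\Lambda/2}|B(y)|.$$

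For $\Delta=\hat U-\hat U'$ we obtain

$$\Big|\frac{d\Delta}{dv}\Big|=e^{-3v/4}\Big|\int t\,(e^{-vy}-S)\,d(U-U')\Big|\le6A\,e^{3\Lambda/2-\pi^2(r-1)/(\Lambda+3)}e^{-3v/4}\le\tfrac34\delta A\,e^{-3v/4}.$$

As $\Delta(0)=\Delta(\infty)=0$, integrating from either end proves the claim. $\square$

## 3 Approximation Error of the Superposed Gamma Process

### 3.1 Bound in Total Variation

The first result compares the laws of the entire random measures.

**Theorem 1** *Let $\tilde\mu$ be a CRM of the form (1) and let $\epsilon\in(0,1)$. There is a superposed gamma process $\tilde\mu'$, possibly of infinite order, such that $d_{TV}(\tilde\mu,\tilde\mu')\le\epsilon$ and*

$$R(t)\le\frac1{2\pi^2}\int_1^t\log_+U(s)\,\frac{ds}s+O(\log^{3/2}t),\qquad t\to\infty. \tag{7}$$

*The implied constant depends on $U$ and $\epsilon$. If $U(t)\le t^{\sigma+o(1)}$, which always holds with $\sigma=1$, then $R(t)\le(\sigma+o(1))\log^2t/(4\pi^2)$.*

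*Proof* Let $T_\ell=e^{\ell^2}$ and $u_\ell=U(T_\ell)$, and choose $\ell_0\ge1$ with $u_{\ell_0}>0$. For $\ell\ge\ell_0$, apply Lemma 1 to the restriction of $U$ to $(T_\ell,T_{\ell+1}]$, with

$$\Lambda_\ell=2\ell+1,\qquad \delta_\ell=\frac{\epsilon\sqrt{u_\ell}}{5\ell^2u_{\ell+1}} .$$

Let $\Delta_\ell$ be the resulting error in $\hat U$. The replacement changes $\int t^{-1}dU$ on the block by at most $\int|\Delta_\ell|\,dv=O(\sqrt{u_\ell}/T_\ell)$. This is summable, so the new measure satisfies (1).

Since $\hat U(v)\ge u_\ell e^{-T_\ell v}$,

$$\int_0^\infty\frac{\Delta_\ell(v)^2}{\hat U(v)}\frac{dv}v\le\frac{\delta_\ell^2u_{\ell+1}^2}{u_\ell}\int_0^\infty\min\{w,e^{-3w/4}\}^2e^w\frac{dw}w\le\frac{2\epsilon^2}{25\ell^4}.$$

Use $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt x$, Minkowski's inequality and (4). All the replacements together cost at most $\sum_\ell\sqrt2\,\epsilon/(5\ell^2)\le\epsilon/2$ in total variation.

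On $(0,T_{\ell_0}]$ the measure $U$ is finite and integrates $|\log t|$. Push it forward by a map $g$ with finitely many values such that $\int|\log(g(t)/t)|\,U(dt)\le\epsilon/2$. Because $\int_0^\infty|e^{-tv}-e^{-t'v}|\,dv/v=|\log(t/t')|$, this costs at most another $\epsilon/2$ by (4).

It remains to count the rates. By (6), block $\ell$ receives at most

$$\frac{2\ell+4}{\pi^2}\Big(\frac12\log_+u_\ell+\log\frac{u_{\ell+1}}{u_\ell}+O(\ell)\Big)$$

atoms. Sum over $\ell\le m=\lfloor\sqrt{\log t}\rfloor$, and recall that $\log_+u_\ell=O(\ell^2)$. By monotonicity of $U$, the first terms contribute at most the integral term in (7) plus $O(m^3)$. After bounding $2\ell+4$ by $2m+4$, the second terms telescope and contribute $O(m^3)$. The last terms also contribute $O(m^3)$. $\square$

*Remark* The Thorin class cannot be enlarged here. Generalized gamma convolutions are closed under weak limits [8, Theorem 3.1.5]. Hence a homogeneous CRM which admits such approximations for every $\epsilon$ must satisfy (1).

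Under an optimal coupling, all the Ferguson and Klass jumps and tail sums of $\tilde\mu$ and $\tilde\mu'$ agree with probability at least $1-\epsilon$. But $\tilde\mu'$ can also be truncated by components. Suppose $U(t)=t^{\sigma+o(1)}$ with $0<\sigma<1$, and list the rates increasingly. Theorem 1 gives $\log t_r\ge(2\pi+o(1))\sqrt{r/\sigma}$. The block masses are preserved, so the expected mass beyond the first $r$ components is

$$\sum_{j>r}\frac{a_j}{t_j}\le t_r^{\sigma-1+o(1)}\le\exp\big(-(2\pi+o(1))(1-\sigma)\sqrt{r/\sigma}\big).$$

By comparison, the mass beyond the $M$ largest atoms is $M^{1-1/\sigma+o(1)}$.

A finite observation window needs only finitely many components.

**Lemma 2** *Let $\tilde\mu'$ be a fixed superposed gamma process with $R(t)<\infty$ for all $t$. For $s\ge2$ there is a superposed gamma process of order at most $R(2s)+\lceil\log s\rceil$ under which the law of $D_s$ is within $O(1/s)$, in total variation, of its law under $\tilde\mu'$.*

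*Proof* Let $U'$ be the Thorin measure of $\tilde\mu'$, and keep the rates $t\le2s$. For the others put $x=s/(s+t)<1/3$. The measure $x\,U'(dt)$ on $t>2s$ has mass $O(s)$. Replace it by its Gaussian quadrature in the variable $x$ with $m=\lceil\log s\rceil$ nodes, unless it already has at most $m$ atoms. The means (3) are unchanged for $k\le2m$. The remaining means change by a total of $O(s\,3^{-2m})=O(1/s)$. Apply (4). $\square$

### 3.2 Sharp Threshold for Samples

Let $\tilde P=\sum_i p_i\delta_{Z_i}$ have ranked weights $(p_i)$ and independent locations $Z_i\sim P_0$. We make the following assumption.

**(A)** The law of $(p_i)$ is absolutely continuous with respect to the law of the ranked normalized jumps of a CRM $\tilde\mu$ of the form (1). On a neighborhood of infinity, $U$ has a density of the form $t^{\sigma-1+o(1)}$, where $0<\sigma<1$.

This holds for the normalized generalized gamma process, including its stable and inverse Gaussian cases. It holds for the Pitman–Yor process with any $\theta>-\sigma$, whose weights are absolutely continuous with respect to the normalized stable ones [21, Proposition 14].

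Let $e_n(r)$ be the infimum, over superposed Dirichlet processes $\tilde P'$ of order $r$, of the total variation distance between the marginal laws of $n$ observations from $\tilde P$ and from $\tilde P'$. In both models the distinct values are i.i.d. from $P_0$ given the partition induced by ties. It therefore suffices to compare partitions.

**Theorem 2** *Under (A), for fixed $\gamma>0$,*

$$\lim_{n\to\infty}e_n(\lfloor\gamma\log^2n\rfloor)=\begin{cases}1&\text{if }\gamma<\sigma/(4\pi^2),\\0&\text{if }\gamma>\sigma/(4\pi^2).\end{cases}$$

*Proof of the upper bound* Fix a small $\epsilon>0$ and let $h$ be the density in (A). The ranked weights are limiting frequencies of the arrivals, so $\mathbb E[h\mid D_w]\to h$ in $L^1$ as $w\to\infty$. By truncating and renormalizing, we find $w$, $K$ and a bounded function $g\ge0$ of $D_w$ such that $\mathbb Eg=1$, $\mathbb E|g-h|\le\epsilon$, and $g=0$ when $D_w$ has more than $K$ arrivals.

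Take $\tilde\mu'$ from Theorem 1 with accuracy $\epsilon/\sup g$. Lemma 2 with $s=n\log n$ turns it into a process $\tilde\mu''$ of order at most $(\sigma+o(1))\log^2n/(4\pi^2)$. Reweight the models based on $\tilde\mu$ and $\tilde\mu''$ by $g(D_w)$, and renormalize the second. The two laws of $D_s$ are then within $2\epsilon+o(1)$.

In the first model, at least $n$ arrivals fall in $(w,s]$ with probability tending to one. So the partitions formed by the first $n$ arrivals after $w$ are also within $2\epsilon+o(1)$. In each reweighted model, these arrivals are a sample from the normalized random measure.

In the first model the weights have density $\mathbb E[g\mid(p_i)]$, which is within $\epsilon$ of $h$ in $L^1$. In the second, given $D_w$, the atoms with no arrival up to $w$ form a superposed gamma process with rates $t_j+w$. There are at most $K$ other atoms, independent of these and with i.i.d. locations from $P_0$. By (2), the normalized measure is a superposed Dirichlet process with at most $K$ additional components. Thus $\limsup_n e_n\le3\epsilon$ for $\gamma>\sigma/(4\pi^2)$, and $\epsilon$ is arbitrary. $\square$

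For the lower bound we construct a test. A generating function of the block sizes is close to a rational function of degree $r$ under any superposed Dirichlet process of order $r$. We show that this fails under $\tilde P$. The sharp constant comes from evaluating the generating function at complex arguments.

Fix $\varphi\in(0,\pi/2)$ and put $c=\cos\varphi$. For block counts $N=(N_k)$ and a Thorin measure $V$, define

$$\Phi_N(z)=\sum_{k\ge1}N_k\,kz(1-z)^{k-1},\qquad M_V(z)=\int\frac z{z+\tau}\,V(d\tau).$$

On the positive axis, $M_V(x)$ increases and $M_V(x)/x$ decreases. For $\operatorname{Re}z>0$ we have $|z+\tau|\ge(|z|+\tau)/\sqrt2$, and hence

$$|M_V(z)|\le\sqrt2\,M_V(|z|),\qquad\Big|\frac{dM_V}{dz}\Big|\le\frac{2M_V(|z|)}{|z|}. \tag{8}$$

Let $\mathcal G_n$ consist of the points $x$ and $xe^{i\varphi}$, where $x=c$ or $x\in n^{-2}\mathbb Z\cap[1/n,c]$. We say that $N$, or a partition with these counts, *$q$-fits* $V$ if

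$$|\Phi_N(z)-M_V(z)|\le(\log n)^q\Big(1+\sqrt{M_V(|z|)}\Big)\qquad\text{for all }z\in\mathcal G_n.$$

**Lemma 3** *Let the $N_k$ be independent Poisson variables with means $k^{-1}\int(1+\tau)^{-k}V(d\tau)$. Then $N$ 3-fits $V$ except with probability at most $\epsilon_n=O(n^2e^{-\log^2n})$, uniformly in $V$.*

*Proof* Summing a geometric series gives $\mathbb E\Phi_N(z)=M_V(z)$. For $z\in\mathcal G_n$ and $x=|z|$ we have $|1-z|^2\le1-cx$. The coefficients $f_k=kz(1-z)^{k-1}$ therefore satisfy

$$|f_k|\le\frac x{1-|1-z|}\le\frac2c,\qquad\sum_k|f_k|^2\,\mathbb EN_k\le x^2\int\frac{1+\tau}{(\tau+cx)^2}V(d\tau)\le\frac{M_V(x)}{c^2}.$$

Bernstein's inequality [25, Proposition 7] states that a centered real Poisson sum, with coefficients bounded by $b$ and variance at most $w$, exceeds $\sqrt{2w\lambda}+b\lambda/3$ in modulus with probability at most $2e^{-\lambda}$. Apply it with $\lambda=\log^2n$ to the real and imaginary parts at each of the $O(n^2)$ points. $\square$

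Let $I_n=[n/\log n,\ n\log n]$, and let $V_s$ be the image of $U$ under $t\mapsto t/s$. Put $\beta=\pi/(2(\pi-\varphi))$.

**Lemma 4** *Let $U$ be as in (A) and fix $\kappa\in(0,1/2)$. Suppose that some $N$ 5-fits both $V_s$, with $s\in I_n$, and a measure $V'$ with $r$ atoms. Then, uniformly in $N$, $s$ and $V'$,*

$$r\ge\big(\beta(1-2\kappa)-o(1)\big)\frac{\sigma}{4\pi^2}\log^2n .$$

*Proof* Write $V=V_s$. By (A), $M_V(x)=M_U(sx)\le n^{o(1)}(nx)^\sigma$ uniformly on $[1/n,1]$. At the real grid points, the two fits give

$$M_{V'}\le M_V+(\log n)^5\big(2+\sqrt{M_V}+\sqrt{M_{V'}}\big),$$

so $M_{V'}(x)\le n^{o(1)}(nx)^\sigma$ there as well.

Let $E(x)=|M_V(xe^{i\varphi})-M_{V'}(xe^{i\varphi})|$. We claim that, for large $n$,

$$E(x)\le n^{o(1)}(1+nx)^{\sigma/2}\quad(0<x\le c),\qquad E(x)\le nx\quad(x\ge c). \tag{9}$$

At grid points this follows from the two fits. Between consecutive grid points, (8) shows that $E$ changes by at most $n^{-2}n^{1+\sigma+o(1)}\le1$. For $x<1/n$, use (8) and the monotonicity of $M(x)$. For $x>c$, use (8) and the monotonicity of $M(x)/x$.

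Let $\tau_1,\dots,\tau_r$ be the atoms of $V'$, and let $\Omega=\{\zeta:|\arg\zeta|<\pi-\varphi\}$. Fix an integer $d\ge1/\kappa$. For $y\in[n^{\kappa-1},n^{-\kappa}]$, define

$$B(\zeta)=\prod_{j=1}^r\frac{\zeta^\beta-\tau_j^\beta}{\zeta^\beta+\tau_j^\beta},\qquad F(\zeta)=B(\zeta)^2\Big(\frac{4y\zeta}{(y+\zeta)^2}\Big)^d .$$

The map $\zeta\mapsto\zeta^\beta$ sends $\Omega$ onto the right half-plane, so $|B|\le1$ on $\overline\Omega$. The function $F$ is holomorphic in $\Omega$ and continuous on its closure, with $|F(\zeta)|\le C\min\{|\zeta|/y,\,y/|\zeta|\}^d$. Here and below, $C$ depends only on $\varphi$ and $d$.

Since $F$ vanishes at the atoms of $V'$, Cauchy's formula and Fubini's theorem give

$$\int F\,dV=\int F\,d(V-V')=\frac1{2\pi i}\int_{\partial\Omega}F(\zeta)\big(M_V(-\zeta)-M_{V'}(-\zeta)\big)\frac{d\zeta}\zeta .$$

On $\partial\Omega$ we have $-\zeta=xe^{\pm i\varphi}$. By conjugate symmetry and (9),

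$$\int F\,dV\le C\int_0^\infty\min\{x/y,y/x\}^dE(x)\frac{dx}x\le n^{o(1)}(ny)^{\sigma/2}+Cny^d\le n^{o(1)}(ny)^{\sigma/2}.$$

On the positive axis $F\ge0$, and $F\ge(8/9)^dB^2$ on $[y,2y]$. By (A), $V(d\tau)\ge n^{-o(1)}(ny)^\sigma d\tau/\tau$ on that interval. Hence $\int_y^{2y}B^2\,d\tau/\tau\le n^{o(1)}(ny)^{-\sigma/2}$. Jensen's inequality gives, uniformly in $y$,

$$\frac1{\log2}\int_y^{2y}\log\frac1{B(\tau)^2}\,\frac{d\tau}\tau\ge\frac\sigma2\log(ny)-o(\log n).$$

Integrate against $dy/y$ over $[n^{\kappa-1},n^{-\kappa}]$. The integrand on the left is nonnegative, so

$$\int_0^\infty\log\frac1{B(\tau)^2}\,\frac{d\tau}\tau\ge\Big(\frac\sigma4(1-2\kappa)-o(1)\Big)\log^2n .$$

Finally, $\int_0^\infty\log\big|\frac{x+1}{x-1}\big|\frac{dx}x=\frac{\pi^2}2$. The left side therefore equals $\pi^2r/\beta$, wherever the atoms lie. $\square$

*Proof of the lower bound in Theorem 2* Let $\gamma<\sigma/(4\pi^2)$. Choose $\varphi$ close to $\pi/2$ and $\kappa$ small, so that $\beta(1-2\kappa)\sigma/(4\pi^2)>\gamma$. Let $\mathcal A_n$ be the set of partitions of $\{1,\dots,n\}$ that 3-fit $V_s$ for some $s\in I_n$.

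We first show that $\mathcal A_n$ has probability tending to one under $\tilde P$. By absolute continuity, it suffices to treat $\tilde\mu/\tilde\mu(\mathbb X)$. Let $Y_n$ be the time of the $n$th arrival and $\Pi_n$ the partition of the first $n$ arrivals. As $Y_n/n\to1/\tilde\mu(\mathbb X)$, we have $\mathbb P(Y_n\in I_n)\to1$. Comparing the gamma density with the Poisson probability, given $\tilde\mu$, yields

$$\mathbb P(\Pi_n=\Pi,\ Y_n\in ds)=\frac ns\,\mathbb P(\Pi_n=\Pi,\ \text{exactly $n$ arrivals in }[0,s])\,ds .$$

By (3), Lemma 3 applies to the counts of $D_s$ with $V=V_s$. Thus

$$\mathbb P(\Pi_n\notin\mathcal A_n)\le\mathbb P(Y_n\notin I_n)+2n\,\epsilon_n\log\log n\to0 .$$

Now take any superposed Dirichlet process of order $r\le\gamma\log^2n$. Condition on its parameters and on the component from which each observation is drawn. The partition is then a union of Ewens partitions, with parameters $a_j$ and sizes $n_j$. Discard the empty components. If $a_j\le n^{-2}$, the corresponding partition is a single block except with probability $O(n^{-2}\log n)$. So we may raise every such $a_j$ to $n^{-2}$, at a total cost $o(1)$.

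Consider an Ewens partition with parameter $a\ge n^{-2}$ and size $m\le n$. Its block counts are the Poisson variables of Lemma 3, for $V=a\delta_{a/m}$, conditioned on $\sum_kkN_k=m$ (see [4]). This sum is negative binomial. Put $\vartheta(x)=\Gamma(x+1)e^xx^{-x}$, which is increasing and satisfies $\vartheta(m)\le e\sqrt m$. For large $n$, the conditioning event has probability

$$\frac{\Gamma(a+m)}{\Gamma(a)\,m!}\,\frac{a^am^m}{(a+m)^{a+m}}=\frac a{a+m}\,\frac{\vartheta(a+m)}{\vartheta(a)\vartheta(m)}\ge\frac a{e\sqrt m\,(a+m)}\ge n^{-4}.$$

Hence, except with probability $rn^4\epsilon_n=o(1)$, every component 3-fits its measure $a_j\delta_{a_j/n_j}$.

Both $\Phi$ and $M$ are additive, and $r\le\log^2n$. The whole partition therefore 5-fits $V'=\sum_ja_j\delta_{a_j/n_j}$. By Lemma 4, it lies outside $\mathcal A_n$ when $n$ is large. So the probability of $\mathcal A_n$ tends to zero uniformly over all the competing priors, and $e_n\to1$. $\square$

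It follows that the constant in Theorem 1 is optimal.

**Corollary 1** *Let $\tilde\mu$ be as in (A). Every superposed gamma process whose law is not singular with respect to that of $\tilde\mu$ satisfies $\liminf_{t\to\infty}R(t)/\log^2t\ge\sigma/(4\pi^2)$.*

*Proof* We may assume that $R$ is finite. The two laws are at total variation distance less than one. Take $\tilde P=\tilde\mu/\tilde\mu(\mathbb X)$ and $s=n\log n$. Lemma 2 gives $\limsup_ne_n(R(2s)+\lceil\log s\rceil)<1$. Theorem 2 and the monotonicity of $R$ and $e_n$ conclude. $\square$

### 3.3 Bound for Every Data Set

Total variation between marginal laws controls inference on average over data generated by the prior. For the two main power-law families, the same order of components gives a guarantee for all data. Let $p(\Pi)$ and $p'(\Pi)$ be the probabilities of a partition $\Pi$ under $\tilde P$ and $\tilde P'$.

**Theorem 3** *Let $\tilde P$ be a Pitman–Yor or normalized generalized gamma process with index $\sigma\in(0,1)$. For every $n\ge2$ and $\epsilon\in(0,1)$ there is a superposed Dirichlet process $\tilde P'$ of order*

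$$r\le\frac1{2\pi^2}\log^2\frac n\epsilon+C_\sigma\log^{3/2}\frac n\epsilon$$

*such that $e^{-\epsilon}\le p'(\Pi)/p(\Pi)\le e^\epsilon$ for every partition $\Pi$ of $\{1,\dots,n\}$. The constant $C_\sigma$ depends only on $\sigma$.*

*Proof* If $\Pi$ has block sizes $n_1,\dots,n_K$, then in both families

$$p(\Pi)=\int z^KH(dz)\,\prod_{i=1}^K(n_i-1)!\,m_{n_i},\qquad m_k=\frac{\Gamma(k-\sigma)}{\Gamma(1-\sigma)\Gamma(k)}, \tag{10}$$

where $H$ is a measure on $(0,\infty)$ depending on $n$ but not on $\Pi$. For the Pitman–Yor process, this follows from its partition formula [20] and the identity $\prod_{i=1}^{K-1}(\theta+i\sigma)=\mathbb E(\sigma G)^{K-1}$, with $G\sim\mathrm{Gamma}(1+\theta/\sigma,1)$. For the normalized generalized gamma process with Laplace exponent $\psi$, the formula of [13] gives the first factor of (10) as

$$\frac1{\Gamma(n)}\int_0^\infty\frac{u^{n-1}e^{-\psi(u)}}{(u+b)^n}\big(a(u+b)^\sigma\big)^K\,du,$$

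which has the required form.

We next approximate $m_k$. It is the moment of order $k-1$ of the $\mathrm{Beta}(1-\sigma,\sigma)$ law. Substituting $x=e^{-\tau}$ gives

$$m_k=\int_0^\infty e^{-k\tau}\nu(d\tau),\qquad\nu(d\tau)=\frac{\sin\pi\sigma}\pi\,e^{\sigma\tau}(1-e^{-\tau})^{\sigma-1}d\tau .$$

With constants depending only on $\sigma$, we have $m_k\ge k^{-\sigma}/C$ and $\nu((0,T])\le CT^\sigma$ for $T\le1$. Let $L\ge\log n$, $q=\lceil\sqrt L\rceil$, $\Lambda=L/q$ and $T_\ell=e^{-L+\ell\Lambda}$. We treat three ranges of $\tau$, for $1\le k\le n$.

- On $(0,T_0]$, move all the mass to $T_0$. The error is at most $CkT_0^{1+\sigma}\le Ce^{-L}k^{1-\sigma}$.
- On $(T_{\ell-1},T_\ell]$, for $1\le\ell\le q$, apply Lemma 1 with $\delta_\ell=e^{-\ell\Lambda}/q$. The error is at most $C\delta_\ell T_\ell^\sigma(kT_\ell)^{1-\sigma}=Ce^{-L}k^{1-\sigma}/q$. By (6), these blocks use $L^2/(2\pi^2)+O(L^{3/2})$ atoms in all.
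- On $(1,\infty)$, apply Gaussian quadrature with $\lceil L/2\rceil$ nodes to the beta law restricted to $x<1/e$. It is exact for $k\le2\lceil L/2\rceil$. For larger $k$ the error is at most $e^{-(k-1)}\le e^{-L}$.

Take $L=\log(n/\epsilon)+C'$ with $C'$ large enough. We obtain $m'_k=\sum_{j=1}^rb_jx_j^k$, with $b_j,x_j>0$ and $r$ as stated, such that $|m'_k/m_k-1|\le\epsilon k/(4n)$ for $k\le n$. The block sizes add up to $n$, so

$$e^{-\epsilon/2}\le\prod_{i=1}^K\frac{m'_{n_i}}{m_{n_i}}\le e^{\epsilon/2}. \tag{11}$$

It remains to construct the prior. Given $z$, consider the superposed gamma process $\sum_jx_jG_j\tilde P_j$ with $a_j=zb_j$. Its total mass $S=\sum_jx_jG_j$ has cumulants $z(k-1)!\,m'_k$. By the Mecke formula, the expectation of $S^n$ times the conditional probability of $\Pi$ is the product of the cumulants of orders $n_1,\dots,n_K$.

Give $(z,G_1,\dots,G_r)$ the law proportional to

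$$S^n\,H(dz)\prod_{j=1}^r\mathrm{Gamma}(dG_j;\,zb_j,1),$$

and set $\tilde P'=\sum_j(x_jG_j/S)\tilde P_j$, with conditionally independent Dirichlet processes $\tilde P_j$ of parameters $zb_jP_0$. Before normalization, the mass of $\Pi$ is (10) with $m'$ in place of $m$. By (11), it is within a factor $e^{\pm\epsilon/2}$ of $p(\Pi)$. Summing over $\Pi$ shows that the normalizing constant is within the same factor of one. $\square$

*Remark* Suppose the data depend on $\tilde P$ only through $n$ latent draws, as in a mixture model with any kernel. The two laws of these draws have a density ratio in $[e^{-\epsilon},e^\epsilon]$. So, for every data set with finite positive marginal likelihood, the marginal likelihoods agree within $e^{\pm\epsilon}$. The posterior probabilities of all events concerning the draws agree within $e^{\pm2\epsilon}$. Predictions are covered by counting future observations among the $n$ draws.

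For fixed $\epsilon$, the bound of Theorem 3 forces $d_{TV}\le1-e^{-\epsilon}<1$. By Theorem 2, its order $\log^2n$ is therefore optimal. We have not proved that its constant $1/(2\pi^2)$ is optimal.
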